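# The Price of Partial Coverage under Confounding: Minimax Rates for Offline Reinforcement Learning in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy learning in partially observable Markov decision processes (POMDPs) whose behavior policy sees the latent state. Lu, Min, Wang and Yang (2022) obtain $n^{-1/2}$ suboptimality from $n$ trajectories when a weight bridge function has a bounded second moment. They regard this condition as the counterpart of single-policy concentrability. We ask what can be achieved under single-policy concentrability itself.

Suppose that the proxies are well conditioned and that the latent state-action density ratio of an optimal policy is at most $C$. We prove that the minimax suboptimality is of order $\min\{1,Cn^{-1/4}\}$. For policies with memory this holds even at $C=1$. For reactive policies it improves to $\min\{1,Cn^{-1/4},C-1+n^{-1/2}\}$. If only the second moment of the ratio is bounded, the rate is $n^{-1/8}$. One pessimistic algorithm attains all these rates, with polynomial dependence on the horizon and no positivity condition on the behavior policy. A third measurement that separates the latent states restores the rate $n^{-1/2}$.

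## 1 Introduction

Pessimistic algorithms for offline reinforcement learning (RL) only need the data to cover one good policy. In a Markov decision process (MDP), let $d_h^\pi$ and $d_h^b$ be the state-action laws of a policy $\pi$ and of the behavior policy at step $h$. If an optimal policy $\pi^\star$ satisfies

$$d_h^{\pi^\star}(s,a)\le C\,d_h^b(s,a)\qquad\text{for all }h,s,a, \tag{1.1}$$

then pessimism achieves suboptimality of order $\sqrt{C/n}$ (Rashidinejad et al., 2021; Uehara and Sun, 2022).

Lu et al. (2022) carry pessimism over to confounded POMDPs, in which the state that drove the logged actions is missing from the data. Their algorithm, P3O, uses the previous and current observations as proxies for the state. Its coverage coefficient is the second moment of a weight bridge function $q_h^{\pi^\star}$, which their Appendix B.1 presents as the POMDP version of (1.1).

The two conditions differ in an important way. For a reactive policy, the weight bridge solves

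$$\mathbb E_b[q_h^\pi\mid S_h=s,A_h=a]=d_h^\pi(s)/d_h^b(s,a).$$

When the behavior policy is positive, Jensen's inequality therefore gives

$$\mathbb E_b[(q_h^\pi)^2]\ \ge\ \sum_{s,a}\frac{d_h^\pi(s)^2}{d_h^b(s,a)}. \tag{1.2}$$

The numerator is $d_h^\pi(s)^2$, not $d_h^\pi(s,a)^2$. Thus every action must be covered at each state that $\pi$ visits. A physician who almost never gives a harmful drug makes (1.2) very large, even if $\pi$ never gives it either. This leads to our question:

> *In a confounded POMDP, how well can one learn from data that cover only what the optimal policy actually does?*

One might expect a rearranged bridge equation to recover $n^{-1/2}$. We show that no algorithm does, although learning remains possible. For a class of $2^d$ models and $C\ge2$, reaching suboptimality $\varepsilon$ under (1.1) takes order $d(C/\varepsilon)^4$ trajectories. Table 1 lists the rates.

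| Coverage of $\pi^\star$ | Reactive policies | Policies with memory of any length $k\ge1$ |
|---|---|---|
| Ratio at most $C$, $C\ge1$ | $\min\{Cn^{-1/4},\ C-1+n^{-1/2}\}$ | $Cn^{-1/4}$ |
| $L^2$ norm of ratio at most $C$, $C\ge2$ | $Cn^{-1/8}$ | $Cn^{-1/8}$ |
| $L^p$ norm of ratio at most $C$, $C\ge2$ | $Cn^{-(p-1)/(4p)}$ | $Cn^{-(p-1)/(4p)}$ |

*Table 1: Minimax rates from Theorem 4.2, to be truncated at 1. For $2^d$ models, replace $n$ by $n/d$. The upper and lower bounds match without logarithmic factors.*

### 1.1 Overview of Techniques

**Damping the latent process.** We compare each model with a damped version, in which the episode survives action $a$ at state $s$ with probability $\pi^b(a|s)/(\pi^b(a|s)+\lambda)$. Damping lowers the value of every policy, and it costs a covered policy only $O(C\lambda)$. It also makes the interventional kernel a $2/\lambda$-Lipschitz function of the behavioral kernel.

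**A signed coupling of latent states.** Two models with nearly equal data laws need not have nearly equal latent states. We relate their states by a signed matrix, and show that it puts little weight on pairs with different behavioral kernels. This needs no eigenvalue gap and no lower bound on state probabilities. The damped values then differ by $O(C/(\lambda\sqrt n))$, and balancing the two errors gives $Cn^{-1/4}$.

**True and false alarms.** In the lower bound, the learner must decide whether an alarm in a rare context is true or false. Only a rare action reveals the answer. Condition (1.1) constrains the two rarities separately, so each can have probability $\epsilon$ while the informative event has probability $\epsilon^2$. Other latent states produce the same records with constant probability. Detection then takes $\epsilon^{-4}$ samples.

### 1.2 Related Works

**Confounded POMDPs.** Proxy identification (Kuroki and Pearl, 2014; Miao et al., 2018) was extended to policy evaluation by Tennenholtz et al. (2020), Nair and Jiang (2021), Bennett and Kallus (2021), and Shi et al. (2022). The rank conditions of the first two papers are imposed for each action, which forces every action to have positive probability at every state.

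The closest works on learning are Lu et al. (2022) and Hong et al. (2024). The latter give a model-based pessimistic method whose bridge equations condition on the action and the history. Kuang et al. (2025) prove tabular evaluation bounds of order $n^{-1/2}$ under rank conditions, with exponential horizon dependence for full-history policies. To our knowledge, no earlier work gives a learning guarantee under (1.1) and action-free rank conditions alone, or determines the minimax rate.

**Unconfounded POMDPs.** Liu et al. (2022) and Zhang and Jiang (2025) analyze likelihood methods through a left inverse of the emission matrix. Our telescoping step adapts their argument. In those works the action probabilities are known, whereas here they are unknown functions of a latent state. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds caused by history-dependent logging. Our hard instances have two steps and a Markov behavior policy.

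**Pessimism and regularization.** Algorithm 1 is the likelihood-based pessimism of Uehara and Sun (2022), applied to models that include the behavior policy. Our contribution is its analysis. In MDPs, the regime $C\approx1$ was studied by Rashidinejad et al. (2021), and Zhu et al. (2023) obtain $n^{-1/2}$ under $L^2$ coverage.

Adding $\lambda$ to a known propensity is the implicit exploration of Kocák et al. (2014), used offline by Gabbianelli et al. (2024). We apply it to a propensity that need not be identifiable. Lemma 5.2 is a perturbed form of the simultaneous diagonalization behind three-view methods (Anandkumar et al., 2012). The exponent $1/4$ also occurs in mixtures whose components merge (Chen, 1995), but our emission laws stay well separated.

## 2 Preliminaries

**Notations.** For a vector, matrix or tensor, $\|\cdot\|$ is the sum of the absolute entries. For a matrix, $\|\cdot\|_{\rm op}$ is the largest absolute column sum.

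### 2.1 Episodic POMDPs and Confounded Data

The spaces $\mathcal S,\mathcal O,\mathcal A$ and the reward set $\mathcal R\subset[0,1]$ are finite. At step $h\in[H]$, the state $S_h$ emits an observation $O_h$ and an action $A_h$ is taken. Then $(R_h,S_{h+1})$ is drawn given $(S_h,A_h)$. An extra observation $O_0$ is emitted independently from $S_1$, and $O_{H+1}$ is a constant.

The behavior policy draws $A_h\sim\pi_h^b(\cdot|S_h)$. The dataset contains $n$ independent copies of $(O_0,(O_h,A_h,R_h)_{h\le H})$. A *model* $M$ is a POMDP together with its behavior policy, and $P_M$ is the law of one logged trajectory.

Put $Z_h=O_{h-1}$ and $Y_h=(A_h,R_h,O_{h+1})$. Let $\mathcal S_h$ be the set of states with $d_h^b(s)>0$. For $s\in\mathcal S_h$, let $\mathbf z_s,\mathbf o_s,\mathbf y_s$ be the behavioral laws of $Z_h,O_h,Y_h$ given $S_h=s$. These three variables are independent given $S_h$, so their joint law is

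$$Q_h=\sum_{s\in\mathcal S_h}d_h^b(s)\ \mathbf z_s\otimes\mathbf o_s\otimes\mathbf y_s. \tag{2.1}$$

**Assumption 2.1 (Well-conditioned proxies).** For every $h$, the matrices $\mathbf Z_h=(\mathbf z_s)_{s\in\mathcal S_h}$ and $\mathbf O_h=(\mathbf o_s)_{s\in\mathcal S_h}$ have left inverses $N_h$ and $L_h$ with $\|N_h\|_{\rm op},\|L_h\|_{\rm op}\le\kappa$.

This quantifies the rank condition that Lu et al. (2022, Section 3.1) give for reactive policies. Necessarily $\kappa\ge1$. State and action probabilities may be arbitrarily small, and action probabilities may vanish.

### 2.2 Learning Objective and Coverage

A policy draws $A_h\sim\pi_h(\cdot|O_h,\Gamma_{h-1})$, where $\Gamma_{h-1}=(O_j,A_j)_{1\le j<h}$. The class $\Pi_k$ contains the policies that use only the last $k$ pairs of $\Gamma_{h-1}$. Thus $\Pi_0$ is the reactive class and $\Pi_{H-1}$ is the full-history class. For a class $\Pi$, define

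$$J_M(\pi)=\mathbb E_{M,\pi}\sum_hR_h,\qquad \mathrm{SubOpt}(\hat\pi)=\max_{\pi\in\Pi}J_M(\pi)-J_M(\hat\pi).$$

For $p\in(1,\infty]$, let $C_p^\pi=\max_h\|d_h^\pi/d_h^b\|_{L^p(d_h^b)}$, which is infinite if absolute continuity fails. Condition (1.1) says $C_\infty^{\pi^\star}\le C$. We treat all $p$ together through the *coverage profile*

$$\Phi^\pi(u)=\max_h\ \max\big\{\mathbb E_{d_h^\pi}\varphi:\ \varphi:\mathcal S\times\mathcal A\to[0,1],\ \mathbb E_{d_h^b}\varphi\le u\big\}.$$

The profile is nondecreasing. Constant test functions and Hölder's inequality give

$$\min\{u,1\}\le\Phi^\pi(u)\le C_p^\pi\,u^{1-1/p}. \tag{2.2}$$

Coverage is always computed in the true model $M$. It involves only the law of $(S_h,A_h)$, even when $\pi$ has memory.

## 3 Algorithm

### 3.1 Pessimistic Policy Optimization over Models

Let $\mathcal M$ be a finite class of models, and let $\mathcal L(M')$ be the likelihood of the dataset under $M'$.

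> **Algorithm 1.**
> 1. Form $\mathrm{CR}(\xi)=\{M'\in\mathcal M:\mathcal L(M')\ge e^{-\xi}\max_{M''\in\mathcal M}\mathcal L(M'')\}$.
> 2. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\min_{M'\in\mathrm{CR}(\xi)}J_{M'}(\pi)$.

### 3.2 Damped Bridge Functions

For reactive policies there is also a model-free method. Fix $\lambda\in(0,1]$. For functions $b_h:\mathcal A\times\mathcal O\to\mathbb R$ with $b_{H+1}=0$, define

$$\ell_h^\pi(b;a)=\big(\mathbb 1\{A_h=a\}+\lambda\big)b_h(a,O_h)-\mathbb 1\{A_h=a\}\,\pi_h(a|O_h)\Big(R_h+\sum_{a'}b_{h+1}(a',O_{h+1})\Big).$$

At $\lambda=0$, the condition $\mathbb E_b[\ell_h^\pi(b;a)|Z_h]=0$ is the value bridge equation of P3O. The extra term acts like a fictitious sample of weight $\lambda$, taken at the same latent state, in which action $a$ earns nothing.

We call $b$ a *damped bridge* of $\pi$ if $\mathbb E_b[\ell_h^\pi(b;a)|S_h]=0$ for all $h$ and $a$. Let $\hat{\mathbb E}$ be the sample mean. Put $F(b)=\mathbb E_b\sum_ab_1(a,O_1)$, with empirical version $\hat F$.

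> **Algorithm 2.** Given function classes $\mathbb B$ and $\mathbb G$:
> 1. Form $\mathrm{CR}^\pi(\xi)=\{b\in\mathbb B^H:|\hat{\mathbb E}\sum_ag(a,Z_h)\ell_h^\pi(b;a)|\le\xi\text{ for all }h\text{ and }g\in\mathbb G\}$.
> 2. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\min_{b\in\mathrm{CR}^\pi(\xi)}\hat F(b)$.

## 4 Theoretical Results

Call a model *$\eta$-separated*, for $\eta\in(0,1]$, if $\|\mathbf y_s-\mathbf y_t\|\ge\eta$ for every $h$ and all distinct $s,t\in\mathcal S_h$.

**Theorem 4.1 (Suboptimality).** Suppose that $\mathcal M$ contains the true model $M$ and that all its members satisfy Assumption 2.1. Run Algorithm 1 with $\Pi=\Pi_k$ and $\xi=\log(2|\mathcal M|/\delta)$. With probability at least $1-\delta$, the following hold for all $\pi\in\Pi$.

(a) We have
$$J_M(\pi)-J_M(\hat\pi)\le4\kappa H^2\,\Phi^\pi\!\Big(4\kappa\sqrt{|\mathcal A|}\,(\xi/n)^{1/4}\Big).$$

(b) If $\pi$ is reactive, then
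$$J_M(\pi)-J_M(\hat\pi)\le6\kappa H^2\big(C_\infty^\pi-1+4\sqrt{\xi/n}\big).$$

(c) If every member of $\mathcal M$ is $\eta$-separated, then
$$J_M(\pi)-J_M(\hat\pi)\le6\kappa H^2\,\Phi^\pi\!\big(21\kappa^2\eta^{-1}\sqrt{\xi/n}\big).$$

Part (a) charges the comparator only for the mass it puts on sets of behavioral probability about $n^{-1/4}$. The bound has no explicit dependence on $|\mathcal S|$, $|\mathcal O|$ or $k$. The algorithm needs no knowledge of the coverage.

Part (c) shows how to avoid the slow rate. Suppose that the data also record a measurement $X_h$ that is independent of everything else given $S_h$. The proof is unchanged if $X_h$ is appended to $Y_h$. It then suffices that the laws of $X_h$ at different states are $\eta$ apart, so $X_h$ needs no rank condition and may be binary.

We next show that (a) and (b) are sharp. Consider classes of at most $2^d$ models in which every model satisfies Assumption 2.1 and has an optimal policy $\pi^\star\in\Pi_k$ with $C_p^{\pi^\star}\le C$. Let $\mathfrak R_{k,p}(n,d,C)$ be the infimum of the numbers $r$ such that, for every such class, some algorithm achieves $\mathrm{SubOpt}\le r$ with probability at least $0.9$ in each of its models.

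**Theorem 4.2 (Minimax rates).** Fix $H\ge2$, $|\mathcal A|\ge2$ and $\kappa\ge50$. Let $n\ge d\ge1$ be integers and put $\varrho=(d/n)^{1/4}$. Up to factors depending only on $H,|\mathcal A|,\kappa$,

$$\begin{aligned}
\mathfrak R_{k,\infty}&\asymp\min\{1,\ C\varrho\} &&(k\ge1,\ C\ge1),\\
\mathfrak R_{0,\infty}&\asymp\min\{1,\ C\varrho,\ C-1+\varrho^2\} &&(C\ge1),\\
\mathfrak R_{k,p}&\asymp\min\{1,\ C\varrho^{1-1/p}\} &&(k\ge0,\ 1<p\le\infty,\ C\ge2).
\end{aligned}$$

At $C=1$, the data have exactly the state-action occupancy of an optimal policy. One step of memory then changes the rate from $n^{-1/2}$ to $n^{-1/4}$, and further memory changes nothing. For reactive policies, the slow rate appears as soon as $C-1$ reaches $n^{-1/4}$.

The slow rate is not a failure of identification. For $H=|\mathcal A|=2$, the instances for the third line have a strictly positive behavior policy, so both bridge functions of Lu et al. exist for every reactive policy. Their theorem is not contradicted, because (1.2) diverges with $n$ on these instances.

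**Remark 4.3 (Tabular models).** Let $\mathcal M$ contain all models on the given spaces that satisfy Assumption 2.1. Use the confidence region $\{M':\max_h\|Q_h'-\hat Q_h\|\le\zeta\}$, where $\hat Q_h$ is the empirical law and

$$\zeta=\sqrt{|\mathcal O|^3|\mathcal A||\mathcal R|/n}+\sqrt{2\log(H/\delta)/n}.$$

The first term bounds $\mathbb E\|\hat Q_h-Q_h\|$, so McDiarmid's inequality shows that the region contains $M$ with probability $1-\delta$. Lemma 5.3(a) with $\Delta=2\zeta$ then gives suboptimality at most $4\kappa^2H^2C_\infty^{\pi^\star}\sqrt{6|\mathcal A|\zeta}$. This is polynomial in all parameters, even for full-history policies.

### 4.1 Case Study: Model-Free Function Approximation

Appendix C constructs, for each reactive $\pi$ with $C_\infty^\pi\le C$, damped weight bridges $q_h^{\pi,\lambda}$ bounded by $\kappa C/\lambda$. It also shows that every reactive policy has a damped bridge with $\sum_a|b_h(a,o)|\le\kappa H$.

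**Theorem 4.4 (Damped bridges).** Let $M$ satisfy Assumption 2.1, let $\Pi\subset\Pi_0$ be finite, and let $\pi\in\Pi$ have $C_\infty^\pi\le C$. Assume the following.

- $\mathbb B$ is finite, its members satisfy $\sum_a|b(a,o)|\le\kappa H$, and $\mathbb B^H$ contains a damped bridge of every policy in $\Pi$.
- $\mathbb G$ is a finite class of $[-1,1]$-valued functions that contains $\lambda q_h^{\pi,\lambda}/(\kappa C)$ for all $h$.

Set $\xi=4\kappa H\sqrt{2\log(4H|\Pi||\mathbb B|^2|\mathbb G|/\delta)/n}$. With probability at least $1-\delta$, Algorithm 2 satisfies

$$J_M(\pi)-J_M(\hat\pi)\le H^2|\mathcal A|C\lambda+4\kappa HC\xi/\lambda.$$

The choice $\lambda=n^{-1/4}$ gives the rate $Cn^{-1/4}$ without fitting a latent model.

## 5 Proof Sketches

The upper bounds rest on three lemmas, proved in Appendix A.

In the *damped process*, once $A_h$ is chosen, the episode survives with probability $\pi_h^b(A_h|S_h)/(\pi_h^b(A_h|S_h)+\lambda)$. If it survives, it collects $R_h$ and continues. Otherwise it ends. While alive, this process stays in the sets $\mathcal S_h$. Let $J_M^\lambda(\pi)$ be its value.

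**Lemma 5.1 (Cost of damping).** For every policy and every $\lambda>0$,
$$0\le J_M(\pi)-J_M^\lambda(\pi)\le H^2\Phi^\pi(|\mathcal A|\lambda).$$

For the next two lemmas, let $M$ and $M'$ satisfy Assumption 2.1, and let $\Delta>0$ satisfy $\max_h\|Q_h-Q_h'\|\le\Delta$. Primes mark the objects of $M'$.

**Lemma 5.2 (Signed coupling).** Fix $h$ and let $G=L_h'\mathbf O_h$. For $s\in\mathcal S_h$, put

$$\alpha_s=\Big\|\mathbf o_s-\sum_{t\in\mathcal S_h'}G_{ts}\mathbf o_t'\Big\|,\qquad\beta_s=\sum_{t\in\mathcal S_h'}|G_{ts}|\,\|\mathbf y_s-\mathbf y_t'\|.$$

Then $\sum_sd_h^b(s)\alpha_s\le2\kappa^2\Delta$ and $\sum_sd_h^b(s)\beta_s\le2\kappa^2\Delta$.

The absolute values in $\beta_s$ are inside the sum. Hence $G$ approximately transports every Lipschitz function of the behavioral kernel, including the damped kernel.

**Lemma 5.3 (Stability of covered policies).** For every policy $\pi$, the difference $J_M(\pi)-J_{M'}(\pi)$ is at most

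- (a) $4\kappa H^2\Phi^\pi(\kappa\sqrt{3|\mathcal A|\Delta})$;
- (b) $6\kappa H^2(C_\infty^\pi-1+\Delta)$, if $\pi$ is reactive;
- (c) $6\kappa H^2\Phi^\pi(6\kappa^2\Delta/\eta)$, if $M'$ is $\eta$-separated.

With high probability, the confidence region contains $M$, and all its members lie within $\Delta=\sqrt{12\xi/n}$ of $M$. By the choice of $\hat\pi$,

$$J_M(\pi)-J_M(\hat\pi)\le J_M(\pi)-\min_{M'\in\mathrm{CR}(\xi)}J_{M'}(\hat\pi)\le\max_{M'\in\mathrm{CR}(\xi)}\big(J_M(\pi)-J_{M'}(\pi)\big). \tag{5.1}$$

Theorem 4.1 now follows from Lemma 5.3.

For the lower bounds, Appendix B builds pairs of two-step models whose data laws are $O(\epsilon^2)$ apart in $\ell_1$. It mixes each pair with latent noise states, which reduces their divergence to $O(\epsilon^4)$ and preserves the coverage bound. Taking $d$ copies gives the dependence on $d/n$.

## 6 Conclusion

Single-policy concentrability suffices for offline learning in confounded POMDPs with well-conditioned proxies, but the minimax rate is $n^{-1/4}$. Our rates are sharp in the sample size, the coverage coefficient and the size of the model class. We do not claim sharpness in $H$, $\kappa$ or $|\mathcal A|$, and we do not address computational efficiency.

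## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 5.1

Run the undamped process, and mark step $h$ with probability $\varphi_h(S_h,A_h)$, where $\varphi_h(s,a)=\lambda/(\pi_h^b(a|s)+\lambda)$. The damped return is the reward collected before the first mark. Therefore

$$0\le J_M(\pi)-J_M^\lambda(\pi)\le H\sum_h\mathbb E_{d_h^\pi}\varphi_h.$$

Since $\pi_h^b(a|s)\varphi_h(s,a)\le\lambda$, we have $\mathbb E_{d_h^b}\varphi_h\le|\mathcal A|\lambda$. The definition of $\Phi^\pi$ gives the claim. ∎

### A.2 Proof of Lemma 5.2

Drop the index $h$ and write $m(s)=d_h^b(s)$. Apply $N$ to the first mode of $Q-Q'$ and $L'$ to its second mode. By (2.1), $N\mathbf Z=I$ and $L'\mathbf O'=I$, the $(s,t)$ fiber of the result is

$$E_{st}=m(s)G_{ts}\,\mathbf y_s-m'(t)(N\mathbf Z')_{st}\,\mathbf y_t',\qquad\text{and}\qquad\sum_{s,t}\|E_{st}\|\le\kappa^2\Delta.$$

Both $\mathbf y_s$ and $\mathbf y_t'$ sum to one, so

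$$m(s)G_{ts}(\mathbf y_s-\mathbf y_t')=E_{st}-(\mathbf 1^\top E_{st})\,\mathbf y_t'.$$

The right side has norm at most $2\|E_{st}\|$. Summing over $s,t$ gives the bound on $\beta$.

Next, let $\mathbf P=\mathbf O\,\mathrm{diag}(m)\mathbf Z^\top$ be the law of $(O_h,Z_h)$. We have $\mathbf PN^\top=\mathbf O\,\mathrm{diag}(m)$ and $(I-\mathbf O'L')\mathbf P'=0$. Hence

$$(I-\mathbf O'L')\,\mathbf O\,\mathrm{diag}(m)=(I-\mathbf O'L')(\mathbf P-\mathbf P')N^\top.$$

The left side has norm $\sum_sm(s)\alpha_s$. The right side has norm at most $(1+\kappa)\kappa\Delta\le2\kappa^2\Delta$. ∎

### A.3 Proof of Lemma 5.3

**The damped kernel.** For a law $\mathbf y$ of $Y_h$, put

$$f_a(\mathbf y)=\frac{\mathbf y(a,\cdot)}{\|\mathbf y(a,\cdot)\|+\lambda}.$$

Since $\|\mathbf y_s(a,\cdot)\|=\pi_h^b(a|s)$, the vector $f_a(\mathbf y_s)$ is the subprobability law of $(R_h,O_{h+1})$ in the damped process after action $a$ at state $s$. Changing first the numerator and then the denominator gives

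$$\|f_a(\mathbf y)-f_a(\bar{\mathbf y})\|\le\frac{2\|\mathbf y(a,\cdot)-\bar{\mathbf y}(a,\cdot)\|}{\|\mathbf y(a,\cdot)\|+\lambda}. \tag{A.1}$$

**Telescoping.** For $t\in\mathcal S_h'$ and an arbitrary history $\tau$, let $V_h'(t,\tau)\in[0,H-h+1]$ be the damped value in $M'$ when the process starts at $t$ and the policy is given $\tau$. Define

$$v_h(o,\tau)=\sum_tL_h'(t,o)V_h'(t,\tau),\qquad g_{\tau oa}(r,o^+)=r+v_{h+1}(o^+,\tau oa),$$

with $v_{H+1}=0$. Both functions are bounded in absolute value by $\kappa H$. Since $L_h'\mathbf O_h'=I$, we have $\langle\mathbf o_t',v_h(\cdot,\tau)\rangle=V_h'(t,\tau)$. Using this at step $h+1$, the Bellman equation of the damped model $M'$ reads

$$V_h'(t,\tau)=\sum_{o,a}\mathbf o_t'(o)\pi_h(a|o,\tau)\langle f_a(\mathbf y_t'),g_{\tau oa}\rangle. \tag{A.2}$$

For $s\in\mathcal S_h$, define the residual in $M$ by

$$\rho_h(s,\tau)=\sum_{o,a}\mathbf o_s(o)\pi_h(a|o,\tau)\langle f_a(\mathbf y_s),g_{\tau oa}\rangle-\langle\mathbf o_s,v_h(\cdot,\tau)\rangle.$$

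Then $|\rho_h|\le2\kappa H$. Let $I_h$ indicate that the damped process in $M$ has survived the steps before $h$. We have

$$\mathbb E[I_h\rho_h(S_h,\Gamma_{h-1})]=\mathbb E\big[I_{h+1}\big(R_h+v_{h+1}(O_{h+1},\Gamma_h)\big)-I_hv_h(O_h,\Gamma_{h-1})\big].$$

These terms sum over $h$ to $J_M^\lambda(\pi)-\mathbb E_Mv_1(O_1)$. Moreover, $\mathbb E_{M'}v_1(O_1)=J_{M'}^\lambda(\pi)\le J_{M'}(\pi)$, and the two laws of $O_1$ are within $\Delta$. With Lemma 5.1, this yields

$$J_M(\pi)-J_{M'}(\pi)\le H^2\Phi^\pi(|\mathcal A|\lambda)+\kappa H\Delta+\sum_h\mathbb E\big[I_h|\rho_h(S_h,\Gamma_{h-1})|\big]. \tag{A.3}$$

By definition, $\langle\mathbf o_s,v_h(\cdot,\tau)\rangle=\sum_tG_{ts}V_h'(t,\tau)$. Substituting (A.2) gives $\rho_h(s,\tau)=\sum_{o,a}\pi_h(a|o,\tau)\langle T_{oa},g_{\tau oa}\rangle$, where, for any reference law $\bar{\mathbf y}$,

$$\begin{aligned}
T_{oa}={}&\mathbf o_s(o)\big(f_a(\mathbf y_s)-f_a(\bar{\mathbf y})\big)+\Big(\mathbf o_s(o)-\sum_tG_{ts}\mathbf o_t'(o)\Big)f_a(\bar{\mathbf y})\\
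&+\sum_tG_{ts}\mathbf o_t'(o)\big(f_a(\bar{\mathbf y})-f_a(\mathbf y_t')\big).
\end{aligned} \tag{A.4}$$

**Part (a).** Let $u=\kappa\sqrt{3|\mathcal A|\Delta}$. If $u\ge1$, the claim is trivial. Otherwise take $\lambda=u/|\mathcal A|$ and $\bar{\mathbf y}=\mathbf y_s$. By (A.1), (A.4) and $|\rho_h|\le2\kappa H$,

$$|\rho_h(s,\tau)|\le2\kappa H\varphi(s),\qquad\varphi(s)=\min\{1,\ \alpha_s/2+\beta_s/\lambda\}.$$

This bound does not depend on $\tau$. Extend $\varphi$ by zero outside $\mathcal S_h$. Lemma 5.2 gives $\mathbb E_{d_h^b}\varphi\le3\kappa^2\Delta/\lambda=u$. Thus each summand in (A.3) is at most $2\kappa H\Phi^\pi(u)$. Since $\Delta\le u\le\Phi^\pi(u)$, part (a) follows.

**Part (c).** Let $u=6\kappa^2\Delta/\eta$. Again assume $u<1$ and take $\lambda=u/|\mathcal A|$. For each $s$, let $t(s)$ minimize $\|\mathbf y_s-\mathbf y_t'\|$, and take $\bar{\mathbf y}=\mathbf y_{t(s)}'$.

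Separation gives $\|\mathbf y_s-\mathbf y_t'\|\ge\eta/2$ for $t\ne t(s)$. The definition of $\alpha_s$ gives $\sum_t|G_{ts}|\ge1-\alpha_s$. Consequently,

$$\sum_{t\ne t(s)}|G_{ts}|\le2\beta_s/\eta,\qquad\|\mathbf y_s-\bar{\mathbf y}\|\le\beta_s+2\alpha_s.$$

Define two $[0,1]$-valued functions, both zero outside $\mathcal S_h$:

$$\varphi_1(s,a)=\tfrac12\|f_a(\mathbf y_s)-f_a(\bar{\mathbf y})\|,\qquad\varphi_2(s)=\min\{1,\ \alpha_s/2+2\beta_s/\eta\}.$$

By (A.4) and $|\rho_h|\le2\kappa H$,

$$|\rho_h(s,\tau)|\le2\kappa H\Big(\sum_{o,a}\mathbf o_s(o)\pi_h(a|o,\tau)\varphi_1(s,a)+\varphi_2(s)\Big).$$

By (A.1), $\sum_a\pi_h^b(a|s)\varphi_1(s,a)\le\|\mathbf y_s-\bar{\mathbf y}\|$. Lemma 5.2 now gives $\mathbb E_{d_h^b}\varphi_1\le6\kappa^2\Delta\le u$ and $\mathbb E_{d_h^b}\varphi_2\le5\kappa^2\Delta/\eta\le u$. Each summand in (A.3) is therefore at most $4\kappa H\Phi^\pi(u)$, which proves (c).

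**Part (b).** Assume $C_\infty^\pi<\infty$ and put $\omega=2(C_\infty^\pi-1)$, so that $\|d_h^\pi-d_h^b\|\le\omega$. A reactive policy acts on the latent MDP as the Markov policy $\bar\pi_h(a|s)=\sum_o\mathbf o_s(o)\pi_h(a|o)$. Define

$$D_h(s,a)=d_h^b(s)\big(\bar\pi_h(a|s)-\pi_h^b(a|s)\big).$$

This equals $(d_h^b(s)-d_h^\pi(s))\bar\pi_h(a|s)+d_h^\pi(s,a)-d_h^b(s,a)$, so $\|D_h\|\le2\omega$. In either model,

$$(\mathbf Z_hD_h)(z,a)=\mathbb E_b\big[\mathbb 1\{Z_h=z\}\big(\pi_h(a|O_h)-\mathbb 1\{A_h=a\}\big)\big].$$

Hence $\|\mathbf Z_hD_h-\mathbf Z_h'D_h'\|\le2\Delta$. Applying $N_h'$ gives $\|D_h'\|\le2\kappa(\omega+\Delta)$.

By the performance difference identity in the latent MDP of $M'$, the values of $\pi$ and of the behavior policy in $M'$ differ by at most $H\sum_h\|D_h'\|$. The two behavioral values differ by at most $H\Delta$. In $M$, the values of $\pi$ and of the behavior policy differ by at most $H\omega$. The total is at most $3\kappa H^2(\omega+\Delta)$, which proves (b). ∎

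### A.4 Proof of Theorem 4.1

Let $\mathfrak a(M')=\sum\sqrt{P_MP_{M'}}$ and $\Lambda(M')=\mathcal L(M')/\mathcal L(M)$. Then $\mathbb E\Lambda\le1$ and $\mathbb E\sqrt\Lambda=\mathfrak a^n$. By Markov's inequality and a union bound, with probability at least $1-\delta$ every $M'\in\mathcal M$ satisfies

$$\Lambda(M')\le e^\xi,\qquad\sqrt{\Lambda(M')}\le e^\xi\mathfrak a(M')^n.$$

The first inequality gives $M\in\mathrm{CR}(\xi)$. Any $M'\in\mathrm{CR}(\xi)$ has $\Lambda(M')\ge e^{-\xi}$, so the second gives $\mathfrak a(M')^2\ge e^{-3\xi/n}$. Therefore

$$\|Q_h-Q_h'\|^2\le\|P_M-P_{M'}\|^2\le4\big(1-\mathfrak a(M')^2\big)\le12\xi/n.$$

Apply (5.1) and Lemma 5.3 with $\Delta=\sqrt{12\xi/n}$. ∎

## Appendix B: Proof of Theorem 4.2

The upper bounds follow from Theorem 4.1(a,b) with $\delta=0.1$, inequality (2.2), and $\mathrm{SubOpt}\le H$.

For the lower bounds, take $H=2$ and $\mathcal A=\{0,1\}$. Further steps can have one state and zero reward, with action 0 played throughout. Further actions can be unused copies of action 0. Set

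$$c_0=\frac1{48\cdot16^3},\qquad\epsilon=\frac12\Big(\frac{2c_0d}{n}\Big)^{1/4}.$$

Then $\epsilon\asymp\varrho$ and $\epsilon<1/5$.

### B.1 Reduction to Pairs of Small Models

A *core* is a two-step model of the following form.

- The first state lies in $\{x,x',y,w\}$ and is observed: $O_0=O_1=S_1$.
- The second state lies in $\{s,s',t,e\}$ and emits a symbol from $\{\mathsf s,\mathsf s',\mathsf e,\,!\,\}$.
- The first reward is $1-A_1$.
- At step 2, action 0 pays $1/2$. Action 1 pays 1 at a designated *good* state, if there is one, and pays 0 elsewhere.

Let $\Sigma$ be the set of all eight observation symbols. A pair of cores $(+,-)$ has *distance* $D=\|P_+-P_-\|$. It has *gap* $g$ if $\mathrm{SubOpt}_+(\pi)+\mathrm{SubOpt}_-(\pi)\ge g$ for all $\pi\in\Pi_k$.

**Lemma B.1.** Suppose that both cores satisfy Assumption 2.1 with constant 45, and that each has an optimal policy in $\Pi_k$ with $C_p\le C$. If $D\le4\epsilon^2$, then $\mathfrak R_{k,p}(n,d,C)\ge g/32$.

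*Proof.* **Adding noise states.** With probability $1/2$, run the core. Otherwise start in a uniformly chosen absorbing state $\nu=(\nu_1,\nu_2)\in\{0,1\}\times\{0,\frac12,1\}$. This state pays $\nu_h$ at step $h$, whatever the action. Each of its observations is a private symbol $\bot_\nu$ with probability $1/2$, and is otherwise uniform on $\Sigma$. The behavior policy at $\nu$ is uniform.

The value of a policy is half its core value plus a constant. So the new pair has gap $g/2$.

If $X$ is a proxy matrix of the core with left inverse $L$, the new matrix and a left inverse are

$$\begin{pmatrix}X&U/2\\0&I/2\end{pmatrix},\qquad\begin{pmatrix}L&-LU\\0&2I\end{pmatrix},$$

where the columns of $U$ are uniform on $\Sigma$. Assumption 2.1 thus holds with constant 47.

Extend the optimal core policy one step at a time. When the current symbol is in $\Sigma$, follow the core policy, or play 0 if the policy's memory contains a private symbol. Let $a_\nu$ be the resulting probability of action 1, given state $\nu$ and a current symbol in $\Sigma$. On $\bot_\nu$, play 1 with probability $1-a_\nu$. The extension is optimal and has density ratio 1 at the noise states. Since $C\ge1$, it still has $C_p\le C$.

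Every trajectory that either core can produce is produced by the noise states with probability at least $\frac12\cdot\frac16\cdot16^{-3}\cdot\frac14=c_0$. The two new laws agree on all other trajectories. Hence their divergences satisfy $\mathrm{KL}\le\chi^2\le D^2/(4c_0)$.

**Taking copies.** For $\sigma\in\{+,-\}^d$, let $M_\sigma$ pick $j\in[d]$ uniformly and run the noisy model $\sigma_j$, with all states and symbols tagged by $j$. Assumption 2.1 and the coverage bound are preserved. The suboptimality is the average of the suboptimalities in the $d$ copies.

If $\sigma$ and $\sigma'$ differ in one coordinate, their datasets have KL divergence at most $nD^2/(4c_0d)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Given $\hat\pi$, let $\hat\sigma_j$ be a sign under which its suboptimality in copy $j$ is smaller. If $\hat\sigma_j\ne\sigma_j$, the true suboptimality in that copy is at least $g/4$. Under a uniform prior on $\sigma$, each sign is wrong with probability at least $1/4$. The fraction of wrong signs lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. Thus some $M_\sigma$ has $\mathrm{SubOpt}(\hat\pi)\ge g/32$ with probability at least $1/7>0.1$. ∎

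### B.2 The Four Pairs

Unless stated otherwise, the following defaults apply.

- The behavior policy plays 0.
- Every first state-action pair leads to $e$.
- The states $s,s',e,t$ emit $\mathsf s,\mathsf s',\mathsf e,\,!$, respectively.

An *alarm of rate $r$ at $x$* is one of two modifications. If it is *true*, then $(x,0)$ leads to $t$ with probability $r$ and to $s$ otherwise. If it is *false*, then $(x,0)$ leads to $s$, which emits $!$ with probability $r$ and $\mathsf s$ otherwise. An alarm at $x'$ uses $s'$ in place of $s$.

Two observations apply to all the pairs.

*Optimal policies and gaps.* Given $S_1$, first action 0 yields a return of at least 1, and first action 1 yields at most 1. So we may restrict attention to policies that first play 0. The value then splits over the inputs of the second-step rule, and action 1 is optimal at an input exactly when the good state has posterior probability at least $1/2$. Suppose that an input has probability $\beta$ in both cores, and that its state is surely good in one core and surely not good in the other. Then it contributes $\beta/2$ to the gap.

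*Conditioning.* Both proxy matrices at step 1 are identities. At step 2, match the reachable states among $s,s',t,e$ with the rows $\mathsf s,\mathsf s',!,\mathsf e$ of $\mathbf O_2$ and the rows $x,x',y,w$ of $\mathbf Z_2$. In each core below, these square submatrices are triangular after reordering, with diagonal entries at least $1/3$. Write such a submatrix as $(I+E)\Lambda$, with $\Lambda$ its diagonal. Then $\|E\|_{\rm op}\le2$ and $E^4=0$, so its inverse has norm at most $3(1+2+4+8)=45$.

**Pair I: any $k$, any $p$, and $C\ge2$.** Let

$$\theta=\min\{1/5,\ C\epsilon^{1-1/p}/32\},\qquad r_0=\min\{5/6,\ \epsilon/\theta\}.$$

The first state is $x$ with probability $\theta$, and each of $y,w$ with probability $(1-\theta)/2$. The pair $(y,1)$ leads to $t$, which is good. There is an alarm of rate $1/2$ at $x$, true in $+$ and false in $-$. The behavior policy plays 0 with probability $r_0$ at $x$ and with probability $2/3$ at $y$ and $w$. At step 2 it plays 1 with probability $\epsilon$ at every state.

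The pair $(y,1)$ has behavioral probability at least $2/15$, and $t$ is reached from $x$ with probability at most $\epsilon/2$. So $P(O_1=y|S_2=t)\ge1/2$. Also $P(O_1=w|S_2=e)\ge2/5$.

The data laws differ only in the reward that follows $(x,0,!,1)$. Thus $D=\theta r_0\epsilon\le\epsilon^2$. An optimal policy plays 1 exactly on $!$ in $+$, and never in $-$. Under first action 0 the alarm has probability $\theta/2$, so $g=\theta/4$.

The density ratios of these optimal policies are at most $3/2$, except possibly at three pairs, each of behavioral mass at most $\epsilon$:

| Pair | $(x,0)$ | $(s,0)$ | $(t,1)$ |
|---|---|---|---|
| Ratio | $1/r_0$ | $1/(r_0(1-\epsilon))$ | at most $15\theta/(4\epsilon)$ |

Each entry is at most $3/2+4\theta/\epsilon$, and at most two of the pairs occur at the same step. Therefore

$$C_p^{\pi^\star}\le\frac32+\frac{4\theta}{\epsilon}(2\epsilon)^{1/p}\le\frac32+\frac C4\le C.$$

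Lemma B.1 gives the third line of the theorem, and also the first two lines when $C\ge2$.

**Pair II: $k\ge1$ and $C=1$.** The first state is uniform on $\{x,x',y,w\}$. There are alarms of rate $\epsilon$ at $x$ and $x'$. In $+$ the first is true and the second is false, and in $-$ the roles are reversed. The pair $(y,0)$ leads to $t$ with probability $1/4$ and to $e$ otherwise. The state $e$ emits $!$ and $\mathsf e$ with equal probability. The state $t$ is good, and the behavior policy plays 1 there with probability $r_1=\epsilon/(\epsilon+1/4)\le4\epsilon$.

Both $P(O_1=y|S_2=t)$ and $P(O_1=w|S_2=e)$ exceed $1/2$.

After $(y,0,!)$, the posterior probability of $t$ is $2/5$. Hence an optimal policy plays 1 exactly when $!$ follows the first state that carries the true alarm. In both cores,

$$d_2^{\pi^\star}(t,1)=d_2^b(t,1)=\epsilon/4,\qquad d_2^{\pi^\star}(t,0)=d_2^b(t,0)=1/16.$$

The two policies play 0 everywhere else, so $C_\infty^{\pi^\star}=1$.

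The data laws differ only after $(x,0,!)$ and $(x',0,!)$, each of which has probability $\epsilon/4$. Thus $D=\epsilon r_1\le4\epsilon^2$ and $g=\epsilon/4$. This proves the first line for $1\le C\le2$.

**Pair III: $k=0$ and $1<C\le2$.** Let $\theta=\min\{\epsilon,1-1/C\}$. The first state is uniform on $\{x,y,w\}$, and $(y,1)$ leads to $t$. There is an alarm of rate $\theta$ at $x$, true in $+$ and false in $-$. Now $s$ is the good state, and $e$ emits $\mathsf s$ and $\mathsf e$ with equal probability. The behavior policy plays 1 with probability $\theta$ at $y$ and at $s$.

Both $P(O_1=y|S_2=t)$ and $P(O_1=w|S_2=e)$ are at least $1/2$.

Under first action 0, the symbol $\mathsf s$ comes from $e$ with mass $1/3$ and from $s$ with mass $(1-\theta)/3$. So an optimal reactive policy plays 0 on $\mathsf s$ and on $\mathsf e$. On $!$, it plays 0 in $+$ and 1 in $-$. This gives $g=\theta/6$. The data laws differ only after $(x,0,!)$, and $D=2\theta^2/3$.

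The density ratio is $1/(1-\theta)$ at $(y,0)$, at most $1/(1-\theta)$ at $(s,0)$, and $2/(2-\theta)$ at $(e,0)$. It is at most 1 elsewhere. Hence $C_\infty^{\pi^\star}\le1/(1-\theta)\le C$, and $\mathfrak R_{0,\infty}\gtrsim\min\{\varrho,C-1\}$.

**Pair IV: $k=0$ and $C=1$.** The first state is $x$ with probability $\epsilon^2$ and $w$ otherwise. The pair $(x,0)$ leads to $s$. In $+$ the state $s$ is good and the behavior policy plays 1 there. In $-$ no state is good. Both cores are fully observed and their behavior policies are optimal, so $C_\infty^{\pi^\star}=1$. We have $D=2\epsilon^2$ and $g=\epsilon^2/2$. Hence $\mathfrak R_{0,\infty}\gtrsim\varrho^2$.

For $1\le C\le2$, Pairs III and IV together give

$$\mathfrak R_{0,\infty}\gtrsim\max\big\{\min\{\varrho,C-1\},\ \varrho^2\big\}\gtrsim\min\{C\varrho,\ C-1+\varrho^2\}.$$

This completes the proof. ∎

## Appendix C: Proof of Theorem 4.4

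Fix a reactive policy $\pi$. Let $\tilde d_h(s)\le d_h^\pi(s)$ be the probability that the damped process reaches $s$ alive at step $h$. For any $b$, put $B_h(s,a)=\mathbb E[b_h(a,O_h)|S_h=s]$. Since $O_h$ is independent of $Y_h$ given $S_h$,

$$\frac{\mathbb E_b[\ell_h^\pi(b;a)|S_h=s]}{\pi_h^b(a|s)+\lambda}=B_h(s,a)-\frac{\pi_h^b(a|s)\,\bar\pi_h(a|s)}{\pi_h^b(a|s)+\lambda}\,\mathbb E\Big[R_h+\sum_{a'}B_{h+1}(S_{h+1},a')\,\Big|\,s,a\Big], \tag{C.1}$$

with $\bar\pi$ as in Appendix A.3.

Setting (C.1) to zero defines, backward in $h$, nonnegative functions $B_h$ with $\sum_aB_h(s,a)\le H$. Then $b_h(a,o)=\sum_sL_h(s,o)B_h(s,a)$ is a damped bridge with $\sum_a|b_h(a,o)|\le\kappa H$.

Define the damped weight bridge by

$$q_h^{\pi,\lambda}(a,z)=\sum_{s\in\mathcal S_h}N_h(s,z)\,\frac{\tilde d_h(s)}{d_h^b(s)\,(\pi_h^b(a|s)+\lambda)}.$$

If $C_\infty^\pi\le C$, then $|q_h^{\pi,\lambda}|\le\kappa C/\lambda$. The mean of $q_h^{\pi,\lambda}(a,Z_h)$ given $S_h=s$ is the displayed fraction.

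Multiply (C.1) by $\tilde d_h(s)$ and sum over $s,a,h$. The right side telescopes to $F(b)-J_M^\lambda(\pi)$. Because $Z_h$ is independent of $(O_h,Y_h)$ given $S_h$, we obtain

$$F(b)-J_M^\lambda(\pi)=\sum_h\mathbb E_b\sum_aq_h^{\pi,\lambda}(a,Z_h)\,\ell_h^\pi(b;a). \tag{C.2}$$

By the same independence, a damped bridge $b^\pi$ makes all the population moments in Algorithm 2 vanish. It satisfies $F(b^\pi)=J_M^\lambda(\pi)\le J_M(\pi)$, whether or not $\pi$ is covered.

Algorithm 2 uses at most $2H|\Pi||\mathbb B|^2|\mathbb G|$ sample means, each of a variable bounded in absolute value by $4\kappa H$. By Hoeffding's inequality, with probability at least $1-\delta$ all of them are within $\xi$ of their expectations. On this event, each confidence region contains a damped bridge of its policy. Therefore, for the comparator $\pi$ of the theorem,

$$J_M(\hat\pi)\ge F(b^{\hat\pi})\ge\min_{b\in\mathrm{CR}^{\hat\pi}(\xi)}\hat F(b)-\xi\ge\min_{b\in\mathrm{CR}^{\pi}(\xi)}F(b)-2\xi.$$

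For $b\in\mathrm{CR}^\pi(\xi)$, every population moment indexed by $\mathbb G$ is at most $2\xi$ in absolute value. Since $\lambda q_h^{\pi,\lambda}/(\kappa C)\in\mathbb G$, identity (C.2) gives $F(b)\ge J_M^\lambda(\pi)-2\kappa HC\xi/\lambda$. Lemma 5.1 and (2.2) give $J_M^\lambda(\pi)\ge J_M(\pi)-H^2|\mathcal A|C\lambda$. Combining these bounds with $2\xi\le2\kappa HC\xi/\lambda$ proves the theorem. ∎
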